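# FISTA is exactly optimal for minimizing a maximum of many smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact worst-case complexity of minimizing a finite maximum of convex functions with $L$-Lipschitz gradients. One oracle call evaluates all the functions at a point, and neither their number nor the dimension is restricted. For every $N$, the complexity equals the classical bound $LR^2/(2t_{N-1}^2)$ of the fast iterative shrinkage/thresholding algorithm (FISTA), where $R$ bounds the initial distance to a solution. Randomization, parallel queries and higher derivatives do not improve it. For strongly convex components, the paper also finds the exact complexity of the distance to the solution. The general lower bound uses exponentially many components. In the convex case, instances of polynomial size, written as exact penalty functions, suffice against algorithms that stay in a ball of radius $O(R)$.

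## 1 Introduction

FISTA [2], the composite form of Nesterov's fast gradient method [15], guarantees

$$F(x_N)-F(x_*)\le \frac{LR^2}{2t_{N-1}^2}\sim\frac{2LR^2}{N^2},\qquad t_0=1,\quad t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2. \tag{1.1}$$

Kim and Fessler [13] asked in what sense these coefficients are the right ones. They relaxed the performance estimation problem (PEP) of Drori and Teboulle [7] by keeping a single inequality for the proximal gradient update. Numerically, FISTA minimized the relaxed bound, and they conjectured that it always does.

Their relaxation is loose for the sum of one smooth function and a regularizer, so they did not expect FISTA to be truly optimal. OptISTA [11] later halved (1.1) asymptotically for that problem, as the optimized gradient method (OGM) [12] had done for smooth minimization. Both methods have matching lower bounds [5, 11]. This leaves open whether the optimality observed in [13] is only an artifact of a relaxation.

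This paper shows that it is the exact answer to a classical problem. FISTA and (1.1) apply to a maximum of smooth convex functions, a setting in which Nesterov develops the gradient mapping [16, Sec. 2.3]. We prove that when the dimension and the number of components are unrestricted, no algorithm improves (1.1) by any amount, for any $N$. The order $N^{-2}$ has long been known, but the lower bound inherited from one smooth function is asymptotically only half of (1.1).

We also treat $\mu$-strongly convex components in the same model. We find the exact worst-case squared distance to the solution for every $N$. With $q=\mu/L$, its linear rate is

$$\frac{1-q}{1+\sqrt{2q-q^2}}=1-\sqrt{2q}+O(q). \tag{1.2}$$

For small $q$, this lies between Nesterov's rate $1-\sqrt q$ for this problem [16] and the optimal rate $(1-\sqrt q)^2$ for one function [6, 18].

The exact lower bounds in [5, 6, 11] confine an algorithm to a chain of subspaces containing the gradients it has seen. Appendix A shows that such a chain cannot reach (1.1) for large $N$ when all component gradients are revealed. Our instances instead show every useful direction at the first query, among many decoys. What they hide is which components will later curve.

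Sec. 2 states the problem and the main theorem. Sec. 3 gives the upper bounds, which use known techniques, and Sec. 4 proves the new lower bounds. Sec. 5 compares the resulting complexities, and Sec. 6 concludes.

## 2 Problem, methods, and contribution

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\max_{1\le j\le m}f_j(x)+\phi(x)\Big\}\tag{M}$$

with parameters $0\le\mu<L$ and $R>0$, where:

- each $f_j:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex (convex if $\mu=0$) and has an $L$-Lipschitz gradient;
- $\phi$ is proper, closed and convex;
- some minimizer $x_*$ satisfies $\|x_0-x_*\|\le R$.

The case $m=1$, $\mu=0$ is the problem of [2, 13]. Throughout, $\ell:=L-\mu$.

Linearizing every component at $y$ gives the convex model

$$M_y(u):=\max_j\{f_j(y)+\langle\nabla f_j(y),u-y\rangle\}+\phi(u),$$

which satisfies

$$M_y(u)+\frac\mu2\|u-y\|^2\le F(u)\le M_y(u)+\frac L2\|u-y\|^2. \tag{2.1}$$

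The proximal gradient update is $p_L(y):=\arg\min_u\{M_y(u)+\frac L2\|u-y\|^2\}$.

> **Algorithm FISTA**
>
> Set $y_0=x_0$. For $i=0,\dots,N-1$:
>
> $\qquad x_{i+1}=p_L(y_i)$
>
> $\qquad y_{i+1}=x_{i+1}+\frac{t_i-1}{t_{i+1}}(x_{i+1}-x_i)$

We compare FISTA with all *$N$-round algorithms*. Such an algorithm knows $L,\mu,R,N,d,m,\phi,x_0$, and may use randomness and unlimited computation. In each round it submits at most $Q$ points, and after $N$ rounds it outputs any point of $\mathbb R^d$.

The oracle may be any *local* oracle: its answer at $y$ is the same for any two lists $(f_1,\dots,f_m)$ that agree near $y$. For example, it may return the values and all existing derivatives of every component. FISTA needs only $Q=1$, values and gradients.

To state the result, set $A_0=0$ and define $a_i>0$ recursively by

$$B_i:=1+2\mu A_i,\qquad A_{i+1}:=A_i+a_i,\qquad \ell a_i^2=A_{i+1}B_i. \tag{2.2}$$

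When $\mu=0$, this gives $a_i=t_i/L$ and $A_{i+1}=t_i^2/L$. The error of a point and the complexity are

$$\operatorname{err}(x):=\begin{cases}F(x)-F(x_*),&\mu=0,\\ \|x-x_*\|^2,&\mu>0,\end{cases}\qquad
\mathcal E_N:=\begin{cases}\dfrac{R^2}{2A_N}=\dfrac{LR^2}{2t_{N-1}^2},&\mu=0,\\[2mm] \dfrac{R^2}{1+2\mu A_N},&\mu>0.\end{cases}$$

**Theorem 1.** *Let $N,Q\ge1$.*

*(a) A deterministic first-order algorithm with one query per round achieves $\operatorname{err}\le\mathcal E_N$ on every instance of (M). For $\mu=0$, FISTA is such an algorithm.*

*(b) For each $\varepsilon\in(0,\frac12]$ there is an integer $K$ with the following property. Every $N$-round algorithm has an instance of (M), with $\phi=0$, $d=(N+1)K$ and $m\le K^N+1$, on which its output satisfies*

$$\operatorname{err}\ge(1-\varepsilon)\,\mathcal E_N$$

*with probability at least $1-\varepsilon$. For $\mu=0$, $K$ is bounded by a polynomial in $N$, $Q$ and $1/\varepsilon$.*

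*Consequently, $\mathcal E_N$ is the smallest expected error that can be guaranteed uniformly over $d$ and $m$.*

## 3 Worst-case bounds of FISTA and its strongly convex form

The following method adds one proximal term to FISTA. For $\mu=0$, eliminating $z_i$ recovers FISTA exactly.

> **Algorithm FISTA-$\mu$**
>
> Set $z_0=x_0$. For $i=0,\dots,N-1$:
>
> $\qquad y_i=(A_ix_i+a_iz_i)/A_{i+1}$
>
> $\qquad x_{i+1}=\arg\min_u\big\{M_{y_i}(u)+\frac L2\|u-y_i\|^2+\frac{\mu A_i}{2a_i}\|u-x_i\|^2\big\}$
>
> $\qquad z_{i+1}=x_{i+1}+\frac{A_i}{a_i}(x_{i+1}-x_i)$
>
> Output $x_N$ if $\mu=0$, and $z_N$ if $\mu>0$.

For $\mu=0$ the next lemma is classical [2, 15, 16]. For $\mu>0$, subtracting the quadratic growth from the cost function follows [18] and Ushiyama [20], who obtained the $\sqrt{2q}$ rate for $m=1$ with a method of this type.

**Lemma 1.** *Let $G(u):=F(u)-F(x_*)-\frac\mu2\|u-x_*\|^2$, which is nonnegative. The iterates of FISTA-$\mu$ satisfy*

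$$A_iG(x_i)+\frac{B_i}2\|z_i-x_*\|^2\le\frac{R^2}2,\qquad i=1,\dots,N. \tag{3.1}$$

*Proof.* Translate so that $x_*=0$. We drop the index $i$ and mark the index $i+1$ by $+$. The optimality condition for $x^+$ is

$$-L(x^+-y)-\mu(z^+-x^+)\in\partial M_y(x^+).$$

Combine the corresponding subgradient inequality with the left side of (2.1) at $u$ and the right side at $x^+$. This gives, for all $u$,

$$G(u)\ge G(x^+)-\langle \ell(x^+-y)+\mu z^+,\,u-x^+\rangle-\frac\ell2\|x^+-y\|^2. \tag{3.2}$$

Add (3.2) at $u=x$ with weight $A$ and at $u=0$ with weight $a$, omitting the first when $A=0$. We have

$$Ax-A^+x^+=-az^+,\qquad x^+-y=\frac a{A^+}(z^+-z),\qquad \frac{\ell a^2}{A^+}=B.$$

Therefore

$$\begin{aligned}AG(x)&\ge A^+G(x^+)+B\langle z^+-z,z^+\rangle+\mu a\|z^+\|^2-\frac B2\|z^+-z\|^2\\ &=A^+G(x^+)+\frac{B^+}2\|z^+\|^2-\frac B2\|z\|^2 .\end{aligned}$$

Summing over the iterations proves (3.1). ∎

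Dropping one of the two nonnegative terms in (3.1) proves Theorem 1(a). The lemma also gives $\|z_i-x_*\|\le R$. All $x_i$ and $y_i$ are convex combinations of the $z_k$, so the method stays within distance $2R$ of $x_0$.

## 4 Matching lower bounds

In this section $x_0=0$, $\phi=0$, and $\varepsilon\in(0,\frac12]$ is fixed. We first build one scalar chain and then use it in three constructions.

### 4.1 A chain of Huber functions

Define

$$\sigma_k:=\frac{B_k}{a_k}=\frac{\ell a_k}{A_{k+1}}\in(0,\ell]\quad(k<N),\qquad \sigma_N:=\begin{cases}L/\varepsilon,&\mu=0,\\0,&\mu>0,\end{cases}$$

and $\theta:=1-\varepsilon/(4N+4)$. Let $w_0,\dots,w_N>0$ be the unique numbers with $\sum_kw_k^2=R^2$ and

$$(\theta\sigma_{k+1}+\mu)\,w_{k+1}^2=\theta^2\Big(\sigma_k-\frac{\sigma_k^2}{2\ell}\Big)w_k^2,\qquad k<N. \tag{4.1}$$

These will be the nonzero coordinates of the minimizer. Set

$$s_k:=\theta\sigma_kw_k,\qquad \gamma_k:=s_k+\mu w_k,\qquad \eta_k:=(1-\theta)w_k,\qquad \eta:=\min_k\eta_k>0 .$$

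For $k<N$, introduce the one-sided Huber function

$$\psi_k(t):=\max_{0\le p\le s_k}\Big\{p\,(t-\eta_k)-\frac{p^2}{2\ell}\Big\}.$$

It is convex, has an $\ell$-Lipschitz derivative, and vanishes on $(-\infty,\eta_k]$. Since $s_k\le\ell(w_k-\eta_k)$, the maximizer at $t=w_k$ is $p=s_k$. Hence (4.1) gives

$$\psi_k'(w_k)=s_k,\qquad \psi_k(w_k)=\gamma_{k+1}w_{k+1}. \tag{4.2}$$

The error that the chain will force is

$$\Delta:=\begin{cases}s_N(w_N-\eta_N)=\theta^2\sigma_Nw_N^2,&\mu=0,\\ (w_N-\eta_N)^2=\theta^2w_N^2,&\mu>0.\end{cases}$$

**Lemma 2.** *We have $\Delta\ge(1-\varepsilon)\mathcal E_N$. If $\mu=0$, then also $\eta^2\ge\varepsilon^3R^2/(64N^2(N+1)^2)$.*

*Proof.* Let $\bar w_k$ be the numbers obtained when $\theta$ is replaced by $1$, and let $D_k:=(\sigma_k+\mu)\bar w_k^2$. For $k<N$, (4.1) gives

$$\frac{\bar w_k^2}2+A_kD_k-A_{k+1}D_{k+1}=\bar w_k^2\Big(\frac{B_k}2-a_k\sigma_k+\frac{A_{k+1}\sigma_k^2}{2\ell}\Big)=0,$$

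because $a_k\sigma_k=B_k$ and $A_{k+1}\sigma_k/\ell=a_k$. Summing over $k$ yields

$$R^2=\big(1+2A_N(\sigma_N+\mu)\big)\bar w_N^2 .$$

If $\mu>0$, then $\bar w_N^2=\mathcal E_N$. If $\mu=0$, then $LA_N\ge1$ gives

$$\sigma_N\bar w_N^2=\frac{\mathcal E_N}{1+\varepsilon/(2LA_N)}\ge\Big(1-\frac\varepsilon2\Big)\mathcal E_N .$$

By (4.1), $w_{k+1}^2/w_k^2\ge\theta^2\,\bar w_{k+1}^2/\bar w_k^2$. Both sequences have norm $R$, so $w_N^2\ge\theta^{2N}\bar w_N^2$. The first claim follows from $\theta^{2N+2}\ge1-\varepsilon/2$.

For $\mu=0$, (4.1) shows that $\sigma_kw_k^2$ is nonincreasing, so each such term is at least $\Delta$. Moreover $\sigma_k\le L/\varepsilon$, and $t_{N-1}\le N$ gives $\Delta\ge LR^2/(4N^2)$. Thus $w_k^2\ge\varepsilon R^2/(4N^2)$, which proves the second claim. ∎

Now distinguish $N+1$ coordinates $u_0,\dots,u_N$ of $u\in\mathbb R^d$. Let $x_*$ have the values $w_0,\dots,w_N$ there and be zero elsewhere, so that $\|x_*\|=R$. Define

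$$g(u):=\frac\mu2\|u\|^2-\sum_{k=0}^N\gamma_ku_k+\sum_{k=0}^{N-1}\psi_k(u_k),\qquad F_*:=\frac\mu2R^2-\gamma_0w_0 .$$

The next lemma shows that an accurate output must use the last distinguished coordinate.

**Lemma 3.** *For all $u$,*

$$g(u)\ge F_*+\frac\mu2\|u-x_*\|^2+s_N(w_N-u_N). \tag{4.3}$$

*Suppose that $F\ge g$ and $F(x_*)=F_*$, and also $F\ge F_*$ if $\mu=0$. Then $x_*$ minimizes $F$, and $\operatorname{err}(u)\ge\Delta$ whenever $u_N\le\eta_N$.*

*Proof.* By (4.2), $g(x_*)=F_*$ and $\psi_k(u_k)\ge\psi_k(w_k)+s_k(u_k-w_k)$. Expanding the quadratic at $x_*$ and using $\gamma_k=s_k+\mu w_k$ gives (4.3).

If $\mu=0$, then $x_*$ is a minimizer by assumption, and (4.3) bounds the error. If $\mu>0$, then $s_N=0$, so (4.3) shows that $x_*$ is the minimizer. In that case $\|u-x_*\|\ge w_N-\eta_N$. ∎

### 4.2 Lower bound for methods built from proximal gradient updates

We begin with a restricted class, for which a small instance suffices.

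> **Algorithm Class SPAN**
>
> For $i=0,\dots,N-1$:
>
> $\qquad$ Choose $\alpha_i>0$ and $y_i,\bar y_i\in\operatorname{aff}\{x_0,\dots,x_i\}$
>
> $\qquad x_{i+1}=\arg\min_u\{M_{y_i}(u)+\frac1{2\alpha_i}\|u-\bar y_i\|^2\}$
>
> Output a point of $\operatorname{aff}\{x_0,\dots,x_N\}$.

The choices may be adaptive. The class contains FISTA-$\mu$ and all the fixed-step methods (FSFOM) of [13].

**Theorem 2.** *There is an instance of (M) with $d=N+1$ and $m\le N+2$ on which every method in SPAN has error at least $(1-\varepsilon)\mathcal E_N$.*

*Proof.* Take the components

$$f_j(u):=\frac\mu2\|u\|^2-\sum_{k\le j}\gamma_ku_k+\sum_{k<j}\psi_k(u_k),\qquad j=0,\dots,N,$$

and add the constant component $F_*$ if $\mu=0$. The Huber terms act on different coordinates, so the components are admissible. We have $f_N=g$, and $f_j(x_*)=F_*$ for all $j$ by (4.2). Thus Lemma 3 applies.

Let $V_i:=\{u:u_k=0\text{ for }k\ge i\}$, and suppose that $x_0,\dots,x_i\in V_i$. For $j>i$, the linearization of $f_j$ at $y_i$ equals that of $f_i$ minus $\sum_{i<k\le j}\gamma_ku_k$. Deleting these components therefore gives a lower model that agrees with $M_{y_i}$ on $V_{i+1}$.

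All slopes of the lower model lie in $V_{i+1}$, and so does $\bar y_i$. Its subproblem is therefore solved in $V_{i+1}$, and that solution also solves the full subproblem. By induction the output lies in $V_N$. Lemmas 2 and 3 complete the proof. ∎

**Corollary 1.** *For $\mu=0$, FISTA minimizes the relaxed PEP bound of Kim and Fessler [13, Problem (HD)]. The minimum equals the best true worst-case bound of FSFOM on (M), with $d$ and $m$ unrestricted.*

*Proof.* The relaxed bound is derived only from the inequality

$$F(u)-F(p_L(y))\ge\frac L2\|p_L(y)-y\|^2+L\langle y-u,\,p_L(y)-y\rangle .$$

This inequality follows from (2.1) and the optimality condition for $p_L(y)$, for any $m$. The relaxed bound of each FSFOM is therefore valid on (M). By Theorem 2 it is at least $\mathcal E_N$, and [13, Sec. 3.2] shows that FISTA attains this value. ∎

### 4.3 Lower bound for all algorithms

An algorithm that inspects the individual gradients can read off the preceding instance. To prevent this, we surround each distinguished coordinate by decoys.

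Index the coordinates of $\mathbb R^{(N+1)K}$ by $(k,j)$, with $0\le k\le N$ and $1\le j\le K$. Draw hidden labels $v_0,\dots,v_N$ independently and uniformly from $\{1,\dots,K\}$. The distinguished coordinates are $u_k:=u_{k,v_k}$.

There is one component for each $\pi=(\pi_1,\dots,\pi_N)\in\{1,\dots,K\}^N$. It receives the $k$th Huber term exactly when it guesses the next label correctly. Put

$$h_\pi(u):=\sum_{k=0}^{N-1}\mathbf 1\{\pi_{k+1}=v_{k+1}\}\;s_k\max\{u_k-\eta_k,0\}.$$

A distant query could activate all these terms at once. We mask them far from the origin with

$$b(u):=2\Gamma(\|u\|-r),\qquad \Gamma:=\Big(\sum_{k=0}^N\gamma_k^2\Big)^{1/2},\qquad r:=R+\frac{2\Gamma}\ell,$$

and set $\rho:=2r+2\Gamma/\ell$. Write $\operatorname{env}H(u):=\min_p\{H(p)+\frac\ell2\|p-u\|^2\}$ for the Moreau envelope. The components are

$$f_\pi(u):=\frac\mu2\|u\|^2-\gamma_0u_0-\sum_{k=1}^N\gamma_ku_{k,\pi_k}+\operatorname{env}\big(\max\{h_\pi,b\}\big)(u), \tag{4.4}$$

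together with the constant $F_*$ if $\mu=0$. The envelope of a convex function is convex with an $\ell$-Lipschitz gradient, so these components are admissible.

For $0\le i\le N$, let $h_\pi^{(i)}$ and $f_\pi^{(i)}$ be obtained by deleting the terms $k\ge i$ from $h_\pi$. The list $(f^{(i)}_\pi)_\pi$ depends only on $v_0,\dots,v_i$. Define the open set

$$S_i:=\{u:\|u\|>\rho\}\cup\{u:u_k<\eta_k\text{ for }k=i,\dots,N\}.$$

**Lemma 4.** *For every choice of labels:*

1. *$x_*$ minimizes $F$;*
2. *$f_\pi=f_\pi^{(i)}$ on $S_i$ for all $\pi$ and $i$;*
3. *$\operatorname{err}(u)\ge\Delta$ for all $u\in S_N$.*

*Proof.* We use one observation repeatedly. If $H\ge H'$, and the two agree at the minimizer defining $\operatorname{env}H'(u)$, then their envelopes agree at $u$.

Since $s_k\le\gamma_k$, the function $h_\pi$ is $\Gamma$-Lipschitz and $0\le h_\pi(p)\le\Gamma\|p\|$. The function $b$ is $2\Gamma$-Lipschitz. For both, the envelope minimizer lies within $2\Gamma/\ell$ of $u$.

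*Part 1.* By separability,

$$\operatorname{env}h_\pi(u)=\sum_{k<N}\mathbf 1\{\pi_{k+1}=v_{k+1}\}\,\psi_k(u_k).$$

The envelope in (4.4) is at least this sum, so $\pi=(v_1,\dots,v_N)$ gives $F\ge g$. For $\|u\|\le R$, the minimizer for $h_\pi$ has norm at most $r$, where $b\le0\le h_\pi$. The two envelopes therefore agree at $x_*$, and (4.2) gives

$$f_\pi(x_*)=F_*+\sum_{k<N}\mathbf 1\{\pi_{k+1}=v_{k+1}\}\big(\psi_k(w_k)-\gamma_{k+1}w_{k+1}\big)=F_* .$$

Hence Lemma 3 applies.

*Part 2.* If $\|u\|>\rho$, the minimizer $p$ for $b$ has norm at least $2r$. There $b(p)\ge\Gamma\|p\|\ge h_\pi(p)\ge h^{(i)}_\pi(p)$, so both envelopes equal $\operatorname{env}b(u)$.

Suppose instead that $u_k<\eta_k$ for all $k\ge i$, and let $p$ be the minimizer for $\max\{h_\pi^{(i)},b\}$. For $k\ge i$, the function $h_\pi^{(i)}$ does not involve $p_k$. If $p_k>\max\{u_k,0\}$, lowering $p_k$ to that value would decrease $\|p-u\|$ without increasing $b(p)$. Thus $p_k\le\max\{u_k,0\}<\eta_k$. It follows that $h_\pi(p)=h_\pi^{(i)}(p)$, and the envelopes agree.

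*Part 3.* Lemma 3 covers the case $u_N<\eta_N$, so let $\|u\|>\rho$. If $\mu>0$, then $\|u-x_*\|^2\ge R^2\ge\Delta$. If $\mu=0$, we use $\operatorname{env}b\ge b-2\Gamma^2/\ell$ and (4.3) to obtain

$$F(u)\ge-\Gamma\|u\|+b(u)-\frac{2\Gamma^2}\ell=\Gamma(\|u\|-\rho)\ge0=g(0)\ge F_*+\Delta. \qquad ∎$$

The remaining step shows that, with high probability, an algorithm learns at most one label per round.

*Proof of Theorem 1(b).* Choose

$$K:=\Big\lceil\frac{(NQ+1)\rho^2}{\varepsilon\eta^2}\Big\rceil. \tag{4.5}$$

Consider a simulated run in which round $i=0,\dots,N-1$ is answered with $f_\pi^{(i)}$ in place of $f_\pi$. Extend the algorithm arbitrarily to any answer sequences on which it is undefined, and regard its output as the single point of round $N$.

In this run, the points of round $i$ depend only on the random seed and on $v_0,\dots,v_{i-1}$. Condition on these, and let $u$ be one such point. If $\|u\|>\rho$, then $u\in S_i$. Otherwise at most $\rho^2/\eta^2$ coordinates of $u$ are at least $\eta$. Each coordinate $(k,j)$ with $k\ge i$ is distinguished with probability $1/K$, so

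$$\Pr(u\notin S_i)\le\frac{\rho^2}{\eta^2K}.$$

There are at most $NQ+1$ points. By (4.5), with probability at least $1-\varepsilon$, every point of every round $i$ lies in $S_i$.

On this event, Lemma 4(2), the openness of $S_i$ and the locality of the oracle show inductively that the true and simulated runs coincide. The output then has error at least $\Delta\ge(1-\varepsilon)\mathcal E_N$. By averaging, some fixed choice of labels gives the same probability over the seed alone.

For $\mu=0$ we have $\Gamma\le LR/\varepsilon$, so $\rho\le7R/\varepsilon$. Lemma 2 and (4.5) then give $K=O(QN^5\varepsilon^{-6})$. ∎

The value $F_*$ does not depend on the labels. The bound therefore also holds for algorithms that are told the optimal value.

### 4.4 Instances of polynomial size

Many problems of the form (M) have exponentially many components but a short description. An example is the total violation of a system of convex inequalities $c_j(x)\le0$:

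$$F(x)=\sum_{j=1}^n\max\{c_j(x),0\}. \tag{4.6}$$

Assume that each $c_j$ is convex and differentiable, that $\sum_jc_j$ has an $L$-Lipschitz gradient, and that the system has a solution within distance $R$ of $x_0$.

Then $F$ is the maximum of the $2^n$ partial sums of the $c_j$. The linearization error of each partial sum lies between zero and that of the full sum, so (2.1) holds with $\mu=0$. Thus FISTA satisfies (1.1), using one evaluation of the $c_j$ and their gradients per iteration and staying within $2R$ of $x_0$.

**Theorem 3.** *Let $\rho\ge2R$. Consider an $N$-round algorithm with a local oracle for $(c_1,\dots,c_n)$ whose queries and output lie within distance $\rho$ of $x_0$. There is an instance of (4.6), with $n$ and $d$ polynomial in $N$, $Q$, $1/\varepsilon$ and $\rho/R$, on which its output $x$ satisfies*

$$F(x)\ge(1-\varepsilon)\frac{LR^2}{2t_{N-1}^2}$$

*with probability at least $1-\varepsilon$.*

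*Proof.* Use the coordinates and labels of Sec. 4.3 with $\mu=0$, and define $K$ by (4.5) with the given $\rho$. Take the $NK+1$ constraints

$$c_0(u):=\gamma_0(w_0-u_0),\qquad c_{k,j}(u):=\mathbf 1\{j=v_k\}\,\psi_{k-1}(u_{k-1})-\gamma_ku_{k,j},$$

where $1\le k\le N$ and $1\le j\le K$. Their sum is an affine function plus $\sum_k\psi_k(u_k)$, so its gradient is $L$-Lipschitz. All of them vanish at $x_*$ by (4.2). By (4.3),

$$F(u)\ge c_0(u)+\sum_{k=1}^Nc_{k,v_k}(u)=g(u)-F_*\ge\Delta\qquad\text{whenever }u_N\le\eta_N .$$

Deleting the terms $\psi_k$ with $k\ge i$ leaves a list that depends only on $v_0,\dots,v_i$. It agrees with the true list on the open set where $u_k<\eta_k$ for all $k\ge i$. The simulation in the proof of Theorem 1(b) now applies, with all points confined to the ball of radius $\rho$. Lemma 2 bounds $K$. ∎

### 4.5 Related work on the lower bounds

The closest results are the exact lower bounds of Drori [5], Drori and Taylor [6], and Jang, Das Gupta and Ryu [11]. They treat one smooth component, and we borrow from them the idea of fitting a chain to the multipliers of an upper bound. Grimmer, Jo and Park [9] prove exact optimality and uniqueness among fixed-step methods for smooth minimization.

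Smoothing a nonsmooth hard instance follows Guzmán and Nemirovski [10]. Revealing one random direction per round, and masking distant queries, are standard in randomized and parallel lower bounds [4, 14, 21]. The new ingredient is the family (4.4), in which the gradients expose all candidate directions and only curvature identifies the useful ones.

Carmon et al. [3] also hide a chain in a maximum of functions, but they charge for each component separately and determine orders of complexity. Accelerated methods for linearized composite models appear in [8]. PEP-optimized methods for related inexact proximal steps appear in [1].

## 5 Discussion

### 5.1 Summary of exact worst-case complexities

For $\mu>0$, the recursion (2.2) gives $A_i\to\infty$. The ratio $\kappa_i=A_{i+1}/A_i>1$ satisfies

$$\ell(\kappa_i-1)^2=\kappa_i\,(2\mu+1/A_i),$$

so $\kappa_i\to(L+\sqrt{L^2-\ell^2})/\ell$. Hence $\mathcal E_{N+1}/\mathcal E_N$ converges to (1.2).

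This is also the optimal linear rate for the cost function. Indeed, $F(x)-F(x_*)\ge\frac\mu2\|x-x_*\|^2$, while (2.1) gives $F(p_L(z_N))-F(x_*)\le\frac L2\|z_N-x_*\|^2$.

| Problem | Cost function, $\mu=0$ ($\times LR^2$) | Linear rate of $\Vert x-x_*\Vert^2$, $\mu>0$ |
|---|---|---|
| One smooth function | $N^{-2}$ [5, 12] | $(1-\sqrt q)^2$ [6, 18] |
| One smooth function plus $\phi$ | $N^{-2}$ [11] | $(1-\sqrt q)^2$ [19] |
| **(M), with $m$ unrestricted** | $2N^{-2}$ | $(1-q)/(1+\sqrt{2q-q^2})$ |

*Table 1. Optimal asymptotic worst-case bounds in unrestricted dimension.*

Passing from one component to many thus costs a factor of $\sqrt2$ in the number of iterations. This holds as $N\to\infty$ in the convex case, and as $q\to0$ in the strongly convex case.

### 5.2 Dependence on the number of components

Theorem 1 gives a supremum over $d$ and $m$. It does not say that FISTA is optimal for a fixed small $m$, and for $m=1$ it is not [11]. Theorems 2 and 3 use small instances, but they restrict the updates and the query region, respectively. We do not know how fast $m$ must grow with $N$ before the gain of OGM disappears for unrestricted algorithms.

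## 6 Conclusion

For a maximum of arbitrarily many smooth convex functions in unrestricted dimension, the classical bound of FISTA is the exact oracle complexity at every horizon. The optimal value of the relaxed cost function PEP of [13] is therefore the true complexity of this larger problem class. The same construction gives the exact complexity of the distance to the solution for strongly convex components. The exact complexity for fixed $m\ge2$, and that of the composite gradient mapping on (M), are not determined here.

## Appendix A. Why a chain of gradient subspaces does not suffice

**Proposition 1.** *Let $\mu=0$, $\phi=0$ and $x_0=0$. Suppose that subspaces $\{0\}=V_0\subset\dots\subset V_N$ satisfy $\nabla f_j(V_i)\subset V_{i+1}$ for all $j$ and all $i<N$. Then*

$$\inf_{V_N}F-F(x_*)\le \frac{LR^2}{N(N+1)}.$$

*Proof.* Scale so that $L=1$, and let $f$ be a convex combination of the $f_j$. We apply a variant of OGM (cf. [12, 17]) to $f$. With $T_i:=i(i+1)/2$ and $z_0=0$, set

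$$y_i=\frac{T_ix_i+(i+1)z_i}{T_{i+1}},\quad g_i=\nabla f(y_i),\quad x_{i+1}=y_i-g_i,\quad z_{i+1}=z_i-(i+1)g_i .$$

Then $x_N\in V_N$. Let $E_0:=0$ and $E_{i+1}:=f(y_i)-\frac12\|g_i\|^2-f(x_*)$, which is at least $f(x_{i+1})-f(x_*)$. The standard inequality for smooth convex functions [16, Thm. 2.1.5] and convexity give, respectively,

$$E_i\ge E_{i+1}+\langle g_i,x_i-y_i\rangle+\|g_i\|^2\quad(i\ge1),\qquad 0\ge E_{i+1}+\langle g_i,x_*-y_i\rangle+\tfrac12\|g_i\|^2 .$$

Adding these with weights $T_i$ and $i+1$ shows that $T_iE_i+\frac12\|z_i-x_*\|^2$ is nonincreasing. Hence

$$\inf_{V_N}f\le f(x_*)+\frac{R^2}{N(N+1)}\le F(x_*)+\frac{R^2}{N(N+1)}.$$

By Sion's minimax theorem, the supremum of the left side over convex combinations equals $\inf_{V_N}F$. ∎

## References

1. M. Barré, A. Taylor, F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. *Math. Program.*, 2023.
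2. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
3. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.
4. J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.*, 2020.
5. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.
6. Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
7. Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
8. D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
9. B. Grimmer, S. Jo, C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671.
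10. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
11. U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
12. D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.
13. D. Kim, J. A. Fessler. Another look at the fast iterative shrinkage/thresholding algorithm (FISTA). *SIAM J. Optim.*, 2018.
14. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
15. Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
16. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
17. C. Park, E. K. Ryu. Optimal first-order algorithms as a function of inequalities. *J. Mach. Learn. Res.*, 2024.
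18. A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 2023.
19. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
20. K. Ushiyama. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. arXiv preprint, 2025.
21. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
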